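\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,float,algorithm,algorithmic}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hX}{\hat X}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}

\title{Average-Case and Smoothed Complexity of a Newton-Type Method\\ for the Nearest Doubly Stochastic Matrix Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
We prove global bounds on the number of Newton steps needed to find the nearest doubly stochastic matrix $X^*$, with no nondegeneracy assumption. For an $n\times n$ standard Gaussian matrix, $X^*$ has $n^{1-o(1)}$ blocks with high probability, so the problem is highly degenerate. Nevertheless, a semismooth Newton continuation method started at the origin finds $X^*$ exactly in $(\log n)^{O(1)}$ steps. More generally, $n^{o(1)}$ steps suffice with high probability for every matrix with entries bounded by a small absolute constant, after a Gaussian perturbation of any fixed variance. For arbitrary data, the number of steps to a given accuracy is $O(\|X^*\|_F^2)$ up to logarithmic factors. The proofs estimate how far the equivalence class of optimal multipliers moves under entrywise perturbations of the data.
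\end{abstract}

\section{Introduction}
Semismooth Newton methods are among the fastest practical methods for projecting onto the set of doubly stochastic matrices~\cite{LST,HILW}. On standard Gaussian data, the method of Hu, Im, Li and Wolkowicz~\cite{HILW} takes between $9$ and $13$ iterations as the order $n$ grows from $100$ to $5000$. Those authors also observe that instances become harder when the solution has many blocks. Their convergence theorem is local, and cycling is avoided heuristically. Ding, Feng and Li~\cite{DFL} extend the approach to general polyhedra and prove global convergence with a fast asymptotic rate.

These results do not say how many steps are taken before the fast rate sets in. In this paper we show that a Newton-type method solves the Gaussian instances exactly in polylogarithmically many steps. The bound extends to a smoothed model in the sense of Spielman and Teng~\cite{ST}. We also give a worst-case bound in terms of a robust count of the blocks.

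\subsection{Preliminaries}
Given $\hX\in\R^{n\times n}$, $n\ge2$, the problem is
\begin{equation}\label{eq:main}
X^*=\operatorname{argmin}\left\{\tfrac12\|X-\hX\|^2\;:\;X\mathbf 1=\mathbf 1,\ X^T\mathbf 1=\mathbf 1,\ X\ge0\right\}.
\end{equation}
Here $\|\cdot\|$ is the Frobenius or Euclidean norm. For vectors and matrices alike, $\|\cdot\|_\infty$ is the largest absolute value of an entry, and $\dist$ refers to this norm. Implied constants are absolute.

\subsubsection{A Network Formulation and Optimality Conditions}
Let $V$ be the disjoint union of the row and column indices. We view an entry $e=ij$ as an edge of the complete bipartite graph on $V$. For $y\in\R^V$ put $(By)_{ij}=y_i-y_j$. Let $b\in\R^V$ equal $1$ on rows and $-1$ on columns, so the equality constraints read $B^TX=b$. Note that $B^TB\preceq2nI$. Define
\[
F(y)=B^T(\hX+By)_+-b,\qquad \cS(\hX)=\{y:F(y)=0\}.
\]
The optimality conditions, see e.g.~\cite{HILW}, say that $\cS(\hX)$ is nonempty and
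\begin{equation}\label{eq:class}
\cS(\hX)=\{y:(\hX+By)_+=X^*\}.
\end{equation}
This is the optimal \emph{equivalence class} of~\cite{HILW}. We have changed the sign of the column multipliers and kept the redundant constraint, so $\cS(\hX)$ is invariant under adding constants.

\begin{lemma}\label{lem:range}
Every $y\in\cS(\hX)$ satisfies $\max y-\min y\le1+3\|\hX\|_\infty$.
\end{lemma}
\begin{proof}
Let $p$ be the largest row value of $y$ and $q$ the smallest column value. Since $X^*\le1$, we have $p-q\le1+\|\hX\|_\infty$. Every row and column of $X^*$ has a positive entry, so all values lie in $[q-\|\hX\|_\infty,\,p+\|\hX\|_\infty]$.
\end{proof}

\subsubsection{Semismooth Newton Methods}
The semismooth Newton method~\cite{QS} for $F$ uses matrices $B^T\Diag(M)B$ with $M\in[0,1]^{n\times n}$, where $\Diag(M)$ denotes entrywise multiplication by $M$. In this paper a \emph{Newton step} is the solution of one linear system with matrix
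\[
B^T\Diag(M)B+\theta I,\qquad M\in[0,1]^{n\times n},\quad\theta\ge0,
\]
together with $O(n^2)$ further operations. We work in exact real arithmetic and allow exponentials.

It is asserted in~\cite{HILW} that $F$ fails the local error bound condition. Since $F$ is piecewise affine, that condition in fact holds for each fixed $\hX$ by Robinson's theorem~\cite{Rob}; see also~\cite[Lemma~3]{DFL}. The difficulty is quantitative, as the constant and the neighbourhood depend on the instance.

\begin{remark}
Known complexity results that bear on \eqref{eq:main} include:
\begin{enumerate}
\item interior point methods, which take $O(n)$ Newton steps up to logarithmic factors~\cite{MA}, and $O(\sqrt n)$ for a linear objective~\cite{LS};
\item a strongly polynomial algorithm~\cite{Vegh} and an almost-linear time algorithm~\cite{CKL} for convex cost flows, both of which make polynomially many sequential updates;
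\item linear convergence, error bounds and stability for the continuous problem, quadratically regularized optimal transport, under regularity assumptions on the cost and marginals~\cite{GNR1,GNR2,GN};
\item for matrix scaling, the entropic analogue of \eqref{eq:main}, box-constrained Newton methods whose iteration count is governed by the maximum norm of the solution~\cite{CMTV,ALOW}.
\end{enumerate}
\end{remark}

\subsection{Contributions}
Our main result concerns Algorithm~\ref{alg} below.

\begin{theorem}\label{thm:smooth}
There are absolute constants $c,C>0$ with the following property. Let $n\ge3$ and
\[
\hX=\bar X+\sigma G,\qquad \|\bar X\|_\infty\le R\le c,\qquad 0<\sigma\le\frac{c\sqrt{\log n}}{\log\log n},
\]
where $\bar X$ is deterministic and $G$ has independent standard normal entries. With probability at least $1-C/n$, Algorithm~\ref{alg} with $\delta=\min\{\sigma,1\}n^{-4}$, followed by the step \eqref{eq:last}, returns $X^*$ exactly after at most
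\begin{equation}\label{eq:count}
\Big(\frac{\log n}{\sigma}\Big)^{C}\exp\Big(\frac{CR\sqrt{\log n}}{\sigma}\Big)
\end{equation}
Newton steps.
\end{theorem}

\begin{enumerate}
\item For the test problems of~\cite{HILW} we have $R=0$ and $\sigma=1$, and \eqref{eq:count} is $(\log n)^C$. For every fixed $\sigma>0$ and every admissible $\bar X$ it is $n^{o(1)}$. We know of no earlier subpolynomial bound in either case.
\item For fixed $\sigma$, these instances have $n^{1-o(1)}$ blocks (Proposition~\ref{prop:blocks}). Thus the disconnected case studied in~\cite{HILW} is the typical one.
\item For arbitrary data, the same algorithm takes $O(\|X^*\|^2)$ steps up to logarithmic factors (Theorem~\ref{thm:alg}). Each block of $X^*$ contributes a singular value $1$, so $\|X^*\|^2$ may be regarded as a robust count of the blocks.
\item Both bounds come from one quantity, the Lipschitz modulus $\Lambda$ of the optimal equivalence class. It takes the place of the error bound, and the algorithm does not need to know it.
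\end{enumerate}

\section{Equivalence Classes under Perturbation}\label{sec:classes}
In this section we develop a method for bounding the following modulus, and we apply it to arbitrary data.

\begin{definition}\label{def:Lambda}
The \emph{modulus} $\Lambda(\hX)$ is the smallest $\Lambda\ge1$ such that, for every $E\in\R^{n\times n}$, each point of either of the sets $\cS(\hX)$, $\cS(\hX+E)$ has distance at most $\Lambda\|E\|_\infty$ from the other set.
\end{definition}

\subsection{Bipartite Graphs and Climbing Paths}
Fix $\eta>0$ and $E$ with $\|E\|_\infty\le\eta$. For a pair $y\in\cS(\hX)$, $y'\in\cS(\hX+E)$, write
\[
Y=\hX+By,\quad Y'=\hX+E+By',\quad z=y'-y,\quad f=Y'_+-Y_+,
\]
and $z_e=z_i-z_j$ for $e=ij$. Orient $ij$ from row to column if $f_{ij}>0$, and from column to row if $f_{ij}<0$. We call these oriented edges \emph{arcs}. Since $B^Tf=0$, the values $|f_e|$ form a circulation on the arcs. From $Y'_e-Y_e=z_e+E_e$ and $Y_+=X^*$ we obtain:
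\begin{align}
&z_v<z_u+\eta\quad\text{for every arc }u\to v;\label{eq:f1}\\
&|f_e|\le|z_e|+\eta,\quad\text{and }|f_e|\le X^*_e\text{ on arcs from a column to a row};\label{eq:f2}\\
&|f_e|\ge\min\{X^*_e,\,|z_e|-\eta\}.\label{eq:f3}
\end{align}
An edge is \emph{live} if $\max\{Y_e,Y'_e\}\ge0$. A path of live edges is \emph{climbing} if each step increases $z$ by at most $\eta$. Decreases of any size are allowed. By \eqref{eq:f1}, every directed path of arcs is climbing.

The next lemma combines the block shifts of~\cite{HILW} with the path arguments used for proximity in scaling algorithms~\cite{GT,HS}.

\begin{lemma}\label{lem:ladder}
Every point of $\cS(\hX)$ or of $\cS(\hX+E)$ belongs to a pair for which $\|z\|_\infty=\max z-\min z$ and some climbing path leads from a minimizer of $z$ to a maximizer. In particular, $\Lambda(\hX)\le2n$.
\end{lemma}
\begin{proof}
Given $y$, choose $y'\in\cS(\hX+E)$ to minimize $\sum_vz_v$ subject to $z\ge0$. Let $U$ be the set of vertices from which a climbing path leads to a fixed maximizer of $z$. It suffices to show that $z$ vanishes somewhere on $U$.

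If a live edge joins $u\in U$ and $w\notin U$, then $z_u>z_w+\eta$. By \eqref{eq:f1} no arc enters $U$. Hence no arc leaves $U$, and $f=0$ on the cut. Now \eqref{eq:f3} shows that $Y_+=Y'_+=0$ on the cut. Consider a cut edge $ij$ whose column $j$ lies in $U$. If $Y'_{ij}=0$, then the edge is live, so $z_{ij}<-\eta$ and $Y'_{ij}<Y_{ij}\le0$, a contradiction. Thus $Y'_{ij}<0$ on all such edges. Subtracting a small constant from $y'$ on $U$ therefore leaves $Y'_+$ unchanged. By minimality, $z$ vanishes somewhere on $U$.

If $y'$ is given, exchange the two data matrices and reverse the path.
\end{proof}

Let $h=N\eta$ for an integer $N\ge2$. The \emph{windows} are the intervals $W_k=[kh,(k+1)h)$, $k\in\mathbb Z$. Put $V_k=\{v:z_v\in W_k\}$. A vertex is \emph{below} $W_k$ if $z_v<kh$, and \emph{above} $W_k$ if $z_v\ge(k+1)h$. An edge \emph{spans} $W_k$ if it has one end below and one above. A \emph{crossing} of $W_k$ is a climbing path $v_0,\dots,v_{m+1}$ with $v_0$ below, $v_{m+1}$ above, and $v_1,\dots,v_m\in V_k$. Necessarily $m\ge N$.

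Every climbing path from below $W_k$ to above $W_k$ contains a crossing. So the pairs of Lemma~\ref{lem:ladder} satisfy
\begin{equation}\label{eq:height}
\|z\|_\infty\le N\eta\,\big(2+\#\{k:W_k\text{ has a crossing}\}\big).
\end{equation}

\begin{lemma}\label{lem:span}
Suppose that every crossing of $W_k$ which is a directed path of arcs contains an arc of a set $\mathcal A$. Then
\[
\sum_{e\text{ spans }W_k}\min\{X^*_e,\,h-\eta\}\le\sum_{e\in\mathcal A}|f_e|.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:f3}, the left side is at most the total flow on spanning arcs. By \eqref{eq:f1}, these arcs point from above to below. Decompose the circulation into directed cycles. After each spanning arc, a cycle must cross $W_k$ before it next uses a spanning arc. Hence each cycle has at least as many arcs in $\mathcal A$ as spanning arcs.
\end{proof}

\begin{lemma}\label{lem:double}
Let $m_k$, $k\in\mathbb Z$, be nonnegative integers with sum at most $2n$. Suppose that $m_{k-1}+m_{k+1}\ge4m_k$ for all but $r$ indices $k$. Then $O(r\log n)$ of the $m_k$ are positive.
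\end{lemma}
\begin{proof}
From a nonexceptional index we can move to a neighbouring index at which $m_k$ is at least twice as large. So each $k$ with $m_k>0$ is within distance $\log_2(2n)$ of an exceptional index.
\end{proof}

\subsection{A Bound for Arbitrary Data}
When $E=0$, the vector $z$ is constant on each block of $X^*$~\cite{HILW}. We now show that in general its values occupy only $O(\|X^*\|^2\log n)$ windows of length $3\eta$.

\begin{theorem}\label{thm:frob}
For every $\hX$ we have $\Lambda(\hX)=O(\|X^*\|^2\log n)$.
\end{theorem}
\begin{proof}
Take $N=3$ and $w_e=\min\{X^*_e,\eta\}$. Let $w(U)$ be the total weight of the edges with both ends in $U$. A directed crossing of $W_k$ has two consecutive arcs inside $V_k$. One of them goes from a column to a row, and it has $|f_e|\le4w_e$ by \eqref{eq:f2}. By Lemma~\ref{lem:span}, the edges spanning $W_k$ have total weight at most $4w(V_k)$.

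Put $\kappa_v=\sum_{e\ni v}w_e$ and $q_v=\sum_{e\ni v}(X^*_e)^2$. The Cauchy--Schwarz inequality gives
\[
1=\Big(\sum_{e\ni v}X^*_e\Big)^2\le\kappa_v\sum_{e\ni v}\max\{X^*_e,(X^*_e)^2/\eta\}\le\kappa_v(1+q_v/\eta).
\]
Let $m_k=|V_k|$, $U=V_{k-1}\cup V_k\cup V_{k+1}$, $u=|U|$ and $Q_k=\sum_{v\in U}q_v$. An edge that meets $V_k$ lies inside $U$ or spans one of $W_{k\pm1}$. Therefore $\sum_{v\in V_k}\kappa_v\le6w(U)$. There are at most $u^2/4$ edges inside $U$, so $w(U)\le\min\{\eta u^2/4,\,u\sqrt{Q_k}/2\}$. It follows that
\[
m_k^2\le\sum_{v\in V_k}\kappa_v\sum_{v\in V_k}\kappa_v^{-1}\le6w(U)\,(m_k+Q_k/\eta)\le3m_ku\sqrt{Q_k}+\tfrac32u^2Q_k .
\]
Thus $m_k\le4u\sqrt{Q_k}$. If $Q_k\le1/400$, then $m_{k-1}+m_{k+1}\ge4m_k$. Since $\sum_kQ_k=6\|X^*\|^2$, there are at most $2400\|X^*\|^2$ other indices. Lemma~\ref{lem:double} and \eqref{eq:height} complete the proof.
\end{proof}

\begin{remark}\label{rem:sharp}
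The bound is sharp up to the logarithm. Let $n=Km$ and partition $\hX$ into $m\times m$ blocks. Let its entries be $1/m$ in the diagonal blocks, $0$ in the blocks $(k,k+1)$, and $-1/m$ elsewhere. Then $0\in\cS(\hX)$ and $\|X^*\|^2=K$. Let $E$ equal $\eta\le1/n$ in the blocks $(k,k+1)$ and $0$ elsewhere. The vector equal to $k\eta$ on the $k$th block shows that the projection is unchanged. By \eqref{eq:class}, every element of $\cS(\hX+E)$ increases by at least $\eta$ from each block to the next. Hence $\Lambda(\hX)\ge(K-1)/2$. Taking $m\ge1/c$ fixed shows that, without noise, the matrices $\bar X$ of Theorem~\ref{thm:smooth} can have modulus of order $n$.
\end{remark}

\section{A Global Semismooth Newton Method}\label{sec:alg}
In this section we give a method whose number of steps is linear in $\Lambda(\hX)$, up to logarithmic factors. Each phase halves the distance to $\cS(\hX)$, as in cost scaling~\cite{GT}. Within a phase we smooth the plus function, as in~\cite{CM}. We then use the stability of the Jacobian on small boxes, as in~\cite{CMTV,ALOW}, and extend the equations linearly outside the box, as in~\cite{KLS}. A maximum principle keeps the next target inside the box, so only linear systems are solved.

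\subsection{Smoothed Optimality Conditions}
For $\mu>0$ and $L\ge1$, define
\[
\varphi(s)=\begin{cases}\mu\,(e^{s/\mu}-e^{-L})_+&\text{if }s\le0,\\ s+\mu(1-e^{-L})&\text{if }s\ge0,\end{cases}
\qquad F_\mu(y)=B^T\varphi(\hX+By)-b,
\]
where $\varphi$ acts entrywise. The function $\varphi$ is $1$-Lipschitz. It vanishes for $s\le-L\mu$, is strictly increasing from there on, and satisfies $s_+\le\varphi(s)\le(s+L\mu)_+$. With $\omega(s)=\min\{1,e^{s/\mu}\}$, its one-sided derivatives at $s$ lie in $[\omega(s)-e^{-L},\omega(s)]$. Put $\bar\mu=\min\{\mu,1\}$.

\begin{lemma}\label{lem:back}
\begin{enumerate}
\item The zero set of $F_\mu$ equals $\cS(\hX+E)$ for some $E$ with $\|E\|_\infty\le L\mu$.
\item If $\|F_\mu(y)\|_1\le\bar\mu/5$, then $y\in\cS(\hX+E)$ for some $E$ with $\|E\|_\infty\le2L\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $Y=\hX+By$.

1. The map $F_\mu$ is the gradient of $\sum_e(\int_{-\infty}^{Y_e}\varphi-Y_e/n)$. This function is coercive in $Y$, so $F_\mu$ has a zero. For two zeros we have $\langle\varphi(Y)-\varphi(\tilde Y),Y-\tilde Y\rangle=0$. By monotonicity, $X'=\varphi(Y)$ is therefore the same doubly stochastic matrix for all zeros. Put $E_e=X'_e-\varphi^{-1}(X'_e)$ if $X'_e>0$, and $E_e=L\mu$ otherwise. Then $0\le E\le L\mu$, and $\varphi(Y)=X'$ if, and only if, $(Y+E)_+=X'$. Now use \eqref{eq:class}.

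2. Let $\epsilon=\|F_\mu(y)\|_1$. Subtract maximal multiples of permutation matrices from $\varphi(Y)$ until the nonnegative remainder $Z$ has no perfect matching in its support. Let $\alpha$ be the sum of the multiples. By K\H onig's theorem, $n-1$ rows and columns cover the support of $Z$. Hence
\[
n(1-\alpha)-\epsilon\le\sum_eZ_e\le(n-1)(1-\alpha)+\epsilon .
\]
This gives $1-\alpha\le2\epsilon<1$. A single row sum then gives $\alpha-1\le\epsilon$ and $Z\le3\epsilon$. Thus $X'=(\varphi(Y)-Z)/\alpha$ is doubly stochastic, vanishes wherever $\varphi(Y)$ does, and satisfies $\|X'-\varphi(Y)\|_\infty\le5\epsilon\le\mu$. Put $E_e=X'_e-Y_e$ if $\varphi(Y_e)>0$, and $E_e=0$ otherwise. Then $(Y+E)_+=X'$ and $\|E\|_\infty\le(L+1)\mu$.
\end{proof}

\begin{lemma}[maximum principle]\label{lem:max}
For $\theta>0$ and all $y,y'$,
\[
\theta\|y-y'\|_\infty\le\|F_\mu(y)-F_\mu(y')+\theta(y-y')\|_\infty .
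\]
\end{lemma}
\begin{proof}
Since $\varphi$ is nondecreasing, $F_\mu(y)-F_\mu(y')$ is nonnegative at a vertex where $y-y'$ is largest, and nonpositive where it is smallest.
\end{proof}

\subsection{The Algorithm and its Global Convergence}
Given an anchor $p\in\R^V$, put $P=\hX+Bp$. Let $\varphi^p_e$ agree with $\varphi$ on $[P_e-\mu/20,P_e+\mu/20]$, and extend it continuously with slope $\omega(P_e)$ outside this interval. For a centre $y^0$ and $\theta>0$, define
\[
\Psi(y)=B^T\varphi^p(\hX+By)-b+\theta(y-y^0).
\]
The full semismooth Newton step for $\Psi$ is
\begin{equation}\label{eq:newton}
y\leftarrow y-\big(B^T\Diag(M)B+\theta I\big)^{-1}\Psi(y),
\end{equation}
where $M_e$ is the right derivative of $\varphi^p_e$ at $(\hX+By)_e$. For a tolerance $\delta\in(0,1)$ we set
\[
L=\big\lceil C_0\log\big(n(2+\|\hX\|_\infty)/\delta\big)\big\rceil,
\]
where $C_0$ is a sufficiently large absolute constant.

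\begin{algorithm}[H]
\caption{A Semismooth Newton Continuation Method}\label{alg}
\begin{algorithmic}[1]
\STATE $\lambda\leftarrow1$
\STATE $p\leftarrow0$, \ $\rho\leftarrow1+3\|\hX\|_\infty$
\LOOP
\STATE $y^0\leftarrow p$, \ $\mu\leftarrow\rho/(8\lambda L)$, \ $\gamma\leftarrow\mu/(400\rho)$
\STATE $\theta_{\max}\leftarrow50n(1+3\rho)/\mu$, \ $\theta_{\min}\leftarrow\bar\mu/(100n\rho)$, \ $\theta\leftarrow(1+\gamma)\theta_{\max}$
\REPEAT
\STATE $\theta\leftarrow\theta/(1+\gamma)$
\STATE take $L$ steps \eqref{eq:newton} with anchor $p$, starting at $p$; then replace $p$ by the result
\UNTIL{$\theta\le\theta_{\min}$}
\STATE \textbf{if} $\|F_\mu(p)\|_1>\bar\mu/5$ \textbf{then} double $\lambda$ and go to line 2
\STATE \textbf{if} $\rho\le\delta/n$ \textbf{then return} $\tilde X=(\hX+Bp)_+$
\STATE $\rho\leftarrow\rho/2$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
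For every $\hX$, Algorithm~\ref{alg} returns $\tilde X$ with $\|\tilde X-X^*\|\le\delta$ after $O(\Lambda(\hX)L^4)$ Newton steps. In particular, it takes $O(\|X^*\|^2L^4\log n)$ steps.
\end{theorem}
\begin{proof}
Call lines 4--12 a phase and lines 7--8 a stage. If a phase passes the test in line 10, then Lemma~\ref{lem:back} gives
\begin{equation}\label{eq:pass}
p\in\cS(\hX+E),\qquad\|E\|_\infty\le\rho/(4\lambda).
\end{equation}
Projections are nonexpansive, so any returned matrix satisfies $\|\tilde X-X^*\|\le2\|E\|\le\delta$.

For a fixed $\lambda\le4n$ there are $O(L)$ phases. Each has $O(\gamma^{-1}\log(\theta_{\max}/\theta_{\min}))=O(\lambda L^2)$ stages of $L$ steps. Since $\Lambda(\hX)\le2n$, it remains to show that the test never fails when $\Lambda(\hX)\le\lambda\le4n$.

We prove inductively that each phase starts with $\dist(y^0,\cS(\hX))\le\rho$ and passes the test. The distance bound holds initially by Lemma~\ref{lem:range}. After a successful phase it holds for the next one by \eqref{eq:pass}. So consider a phase that starts with this bound.

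\emph{The path.} Let $y(\theta)$ be the unique zero of the strongly monotone map $F_\mu(y)+\theta(y-y^0)$. By Lemma~\ref{lem:back} and Definition~\ref{def:Lambda}, $F_\mu$ has a zero $\tilde y$ with $\|\tilde y-y^0\|_\infty\le\rho+\lambda L\mu\le2\rho$. Lemma~\ref{lem:max} gives $\|y(\theta)-\tilde y\|_\infty\le2\rho$, and so
\begin{equation}\label{eq:path}
\|y(\theta)-y^0\|_\infty\le4\rho\qquad\text{for all }\theta>0.
\end{equation}
Moreover $\hX+By^0\le1+2\rho$ entrywise, so $\|F_\mu(y^0)\|_\infty\le n(1+3\rho)$. Two more applications of Lemma~\ref{lem:max} yield
\begin{equation}\label{eq:move}
\|y(\theta_{\max})-y^0\|_\infty\le\mu/50,\qquad
\|y(\theta/(1+\gamma))-y(\theta)\|_\infty\le4\gamma\rho=\mu/100 .
\end{equation}

\emph{One stage.} We have $\theta\ge\theta_{\min}/2$. Both $1/\theta_{\min}=100n\max\{8\lambda L,\rho\}$ and $\mu/\bar\mu$ are polynomially bounded in $n$, $L$ and $\|\hX\|_\infty$. For large $C_0$ we therefore have
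\begin{equation}\label{eq:L}
2ne^{-L}\le\theta/25,\qquad 8^{-L}\mu\sqrt{2n(1+2n/\theta)}\le\bar\mu/(100n^2).
\end{equation}
Suppose that the anchor satisfies $\|p-y(\theta)\|_\infty\le\mu/50$. Then $\Psi(y(\theta))=0$. Put $H=B^T\Diag(\omega(P))B+\theta I$. All slopes of $\varphi^p_e$ lie between $e^{-1/20}\omega(P_e)-e^{-L}$ and $e^{1/20}\omega(P_e)$. Let $J$ be the matrix in \eqref{eq:newton}, and let $\bar J$ be the matrix of the same form built from secant slopes, so that $\Psi(y)=\bar J(y-y(\theta))$. By \eqref{eq:L},
\[
0.95H\preceq J,\bar J\preceq1.06H .
\]
A Newton step multiplies the error by $J^{-1}(J-\bar J)$. In the norm defined by $H$, this operator has norm at most $0.11/0.95<1/8$. Since $\theta I\preceq H\preceq(2n+\theta)I$, \eqref{eq:L} shows that the stage ends with
\begin{equation}\label{eq:acc}
\|p-y(\theta)\|_\infty\le\bar\mu/(100n^2).
\end{equation}
By \eqref{eq:move} and \eqref{eq:acc}, the assumption on the anchor holds in every stage.

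\emph{The test.} After the last stage, \eqref{eq:path} and \eqref{eq:acc} give
\[
\|F_\mu(p)\|_1\le2n\big(4\rho\theta_{\min}+2n\cdot\bar\mu/(100n^2)\big)<\bar\mu/5 .
\]
This completes the induction. The last assertion follows from Theorem~\ref{thm:frob}.
\end{proof}

\subsection{Refinement to the Exact Solution}
Let $M_e=1$ if $\tilde X_e>\delta$, and $M_e=0$ otherwise. The last step is to find any solution of
\begin{equation}\label{eq:last}
B^T\Diag(M)(\hX+By)=b,\qquad\text{and return }\Diag(M)(\hX+By).
\end{equation}
If the system is inconsistent, we return $\tilde X$.

\begin{lemma}\label{lem:exact}
Let $\hX=\bar X+\sigma G$ and $\delta<1/2$. Then \eqref{eq:last} returns $X^*$ with probability at least $1-2n^3\delta/\sigma$.
\end{lemma}
\begin{proof}
Suppose that no entry of $X^*$ lies in $(0,2\delta]$. Then $M$ indicates the support of $X^*$, and every $y\in\cS(\hX)$ solves the system. Two solutions differ by a vector in the kernel of $\Diag(M)B$. Hence the output is $X^*$.

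Now fix all entries of $\hX$ except $\hX_e$. Then $X^*_e$ is a continuous, nondecreasing, piecewise affine function of $\hX_e$. On an interval where the support is constant, its slope is $\|\Pi\mathbf 1_e\|^2$. Here $\mathbf 1_e$ is the unit matrix at $e$, and $\Pi$ is the orthogonal projection onto the elements of $\ker B^T$ that vanish off the support. If $0<X^*_e<1$, then $e$ lies on a cycle of the support, because a bridge carries an integer. The alternating signs on this cycle show that the slope is at least $1/(2n)$. So $X^*_e\in(0,2\delta]$ only for $\hX_e$ in an interval of length at most $4n\delta$. The density of $\hX_e$ is at most $1/(2\sigma)$. Sum over the $n^2$ entries.
\end{proof}

\section{The Modulus for Gaussian Data}\label{sec:gauss}
In this section we prove Theorem~\ref{thm:smooth}. Theorem~\ref{thm:frob} does not suffice, because $X^*$ has many blocks. We show instead that the vertices near large entries of $X^*$ form small clusters, and that the rest of the support expands. Expansion was used to bound the multipliers of the random assignment problem in~\cite{FS}.

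\subsection{Preliminaries}
We keep the assumptions of Theorem~\ref{thm:smooth}, and we may assume that $n$ is large. Put $\ell=\log n$ and define $t$ by $\Prob(\sigma G_{11}>t)=1/n$, so that $\sqrt\ell\le t/\sigma\le\sqrt{2\ell}$. Set
\[
d=t/\sigma^2,\qquad D=\ell d\,e^{Rd},\qquad\beta=(\log D)/d .
\]
Since $d\ge(\log\ell)/c$, we have
\begin{equation}\label{eq:beta}
D\ge\ell,\qquad\max\{R,\ell/D\}\le\beta\le3c .
\end{equation}
Our aim is to show that $\Lambda(\hX)\le D^{O(1)}$. If $D>n^c$, this follows from $\Lambda(\hX)\le2n$. \emph{From now on we assume $D\le n^c$}, which gives $\beta\le ct$. The multiples of $\beta$ and the powers of $D$ in the lemmas below do not depend on $c$, and $c$ is chosen small in terms of them.

For the analysis we subtract $t$ from all entries of $\hX$. This translates the multipliers, and it changes neither $X^*$ nor $\Lambda(\hX)$. For $a\in\R$ consider the random graph
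\[
\Gamma_a=\{e:\sigma G_e>t-a\beta\},
\]
whose edges appear independently with a common probability $p_a$. Since $R\le\beta$,
\begin{equation}\label{eq:onoff}
\hX_e>-(a+1)\beta\ \text{ if }e\in\Gamma_a,\qquad\hX_e\le-(a-1)\beta\ \text{ if }e\notin\Gamma_a .
\end{equation}
The standard normal hazard rate at $x>0$ lies in $[x,x+1/x]$. So the hazard rate of $\sigma G_e$ lies in $[d/2,2d]$ on $[t/2,t]$, and it is at least $d$ beyond $t$. For $0\le a\le1/(2c)$ this gives
\begin{equation}\label{eq:tail}
D^{a/2}\le np_a\le D^{2a},\qquad np_{-a}\le D^{-a}.
\end{equation}

\begin{lemma}\label{lem:graph}
Fix $a\ge1$. With probability $1-O(n^{-2})$:
\begin{enumerate}
\item all degrees of $\Gamma_a$ are at most $2D^{2a}$, and $\Gamma_{-a}$ has at most $2nD^{-a}$ edges;
\item every set of $k\le nD^{-5a}$ vertices contains at most $2k$ edges of $\Gamma_a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 follows from Chernoff's bound. A set violating item 2 has $k\ge8$. The expected number of such sets of size $k$ is at most
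\[
\binom{2n}{k}\binom{\lfloor k^2/4\rfloor}{2k}p_a^{2k}\le\Big(\frac{2en}{k}\Big)^k\Big(\frac{ekp_a}{8}\Big)^{2k}\le\Big(\frac{kD^{4a}}{n}\Big)^k .
\]
This is at most $n^{-3k/8}$ for $k\le\sqrt n$, and at most $D^{-ak}$ for $\sqrt n<k\le nD^{-5a}$.
\end{proof}

\subsection{Location of the Multipliers}
We first locate most of the multipliers.

\begin{lemma}\label{lem:bulk}
Fix $A\ge1$. With probability $1-O(n^{-2})$, every $y\in\cS(\hX)$ has all but $9nD^{-A}$ of its entries in an interval of length $12A\beta$.
\end{lemma}
\begin{proof}
Let $m=\lceil nD^{-A}\rceil$ and $a=2A+4$. The expected number of edges of $\Gamma_a$ between $m$ given rows and $m$ given columns is at least $mD^2$. By Chernoff's bound, all such pairs of sets are joined by at least $mD^2/2$ edges, except with probability $n^{2m}e^{-mD^2/8}$. We may also assume $|\Gamma_{-A}|\le2m$.

Let $p$ be the $m$th largest row value of $y$, and $q$ the $m$th smallest column value. Suppose $p-q\ge(a+2)\beta$. By \eqref{eq:onoff}, the entries of $X^*$ in the corresponding $m$ rows then sum to at least $\beta mD^2/2>m$, which is impossible. Hence $p-q<(2A+6)\beta$.

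Consider a row with $y_i\le q-(A+1)\beta$. Each of its positive entries lies in $\Gamma_{-A}$ or in one of the fewer than $m$ columns with $y_j<q$. Such entries have total mass at most $3m$, so there are at most $3m$ such rows. Likewise, at most $3m$ columns have $y_j\ge p+(A+1)\beta$. So all but $8m$ values lie in $[q-(A+1)\beta,\,p+(A+1)\beta]$, an interval of length at most $(4A+8)\beta$.
\end{proof}

We need a one-sided bound with no exceptional vertices. To obtain it, we resample one row and show that this moves very few multipliers in a large set that is independent of the original row.

\begin{lemma}\label{lem:upper}
With probability $1-O(1/n)$, every $y\in\cS(\hX)$ satisfies $y_i-y_j\le3400\beta$ for all rows $i$ and columns $j$.
\end{lemma}
\begin{proof}
Fix a row $i$. We show that, with probability $1-O(n^{-2})$, for every $y\in\cS(\hX)$ the value $y_i$ exceeds the median of $y$ by at most $1700\beta$. The symmetric lower bound for columns and a union bound then prove the lemma.

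Let $\hX'$ be obtained by resampling row $i$ of $G$, and use primes for the objects associated with $\hX'$. Let $X'$ be its projection and $y'$ the element of least norm in $\cS(\hX')$. We assume the conclusions of Lemma~\ref{lem:graph} for $a=1,13$ and of Lemma~\ref{lem:bulk} for $A=1,66$, for both instances.

\emph{A core.} Let $I$ be an interval of length $12\beta$, chosen as a function of $y'$, that contains all but $9n/D$ entries of $y'$. Put $T=\{v\ne i:y'_v\in I\}$. By \eqref{eq:onoff}, an edge inside $T$ belongs to $\Gamma'_{13}$ if $X'_e>0$, and to $\Gamma'_{-1}$ if $X'_e>1/100$. Put $h=1/(16D^{26})$, and call an edge inside $T$ \emph{useful} if $h\le X'_e\le1/100$. The total $X'$-mass of the useful edges is at least
\[
n-(9n/D+1)-2n/D-2nD^{26}h\ge0.8n .
\]
Repeatedly delete from $T$ a vertex having fewer than $20$ useful edges to the remaining vertices. This loses mass at most $0.4n$. The final set $K$ therefore contains at least $0.4n$ columns, and each of its vertices has at least $20$ useful edges into $K$.

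The set $K$ is independent of row $i$ of $G$. By \eqref{eq:tail} and Chernoff's bound, we may assume that $\Gamma_{54}$ joins $i$ to at least $D^{27}/4$ columns of $K$.

\emph{Few vertices of the core move.} Let $y\in\cS(\hX)$ and $z=y-y'$. By Lemma~\ref{lem:bulk} with $A=66$, after adding a constant to $y$, all but $18nD^{-66}$ entries of $z$ lie in $[-1584\beta,0]$. Put $K_s=\{v\in K:z_v>s\}$. Then $|K_0|\le nD^{-65}$.

Consider the circulation $X^*-X'$. Outside row $i$ the data agree, so \eqref{eq:f1} and \eqref{eq:f3} hold there with $\eta=0$ and with $X'$ in place of $X^*$. Thus flow enters $\{v:z_v>s\}$ only along edges of row $i$, and the flow leaving this set is at most $2$. A useful edge from $K_s$ to $K\setminus K_{s-h}$ carries outward flow at least $h$. Hence there are at most $2/h$ such edges. For $s\ge h$, Lemma~\ref{lem:graph} applied to $\Gamma'_{13}$ and $K_{s-h}$ now gives
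\[
20|K_s|\le4|K_{s-h}|+2/h .
\]
If $|K_\beta|\ge1/h$, then $|K_s|$ at least quadruples each time $s$ decreases by $h$, starting from $s=\beta$. This is impossible, since $\beta/h\ge16\ell$. Therefore $|K_\beta|<16D^{26}$.

\emph{Conclusion.} It follows that $\Gamma_{54}$ joins $i$ to at least $D$ columns $j$ with $y_j\le\max I+\beta$. One of them has $X^*_{ij}\le1/D\le\beta$. Since $\hX_{ij}>-55\beta$, we get $y_i\le\max I+57\beta$. More than half of the entries of $y$ are at least $\min I-1584\beta$. So $y_i$ exceeds the median by at most $1653\beta$.
\end{proof}

\subsection{Clusters of Large Entries}
Fix $a=3402$, and put $\Gamma=\Gamma_a$, $\Delta=\lceil2D^{2a}\rceil$ and $k_0=\lceil\ell\rceil$. Call the edges of $\Gamma_{-10a}$ \emph{heavy}. On the event of Lemma~\ref{lem:upper}, \eqref{eq:onoff} shows that for every $y\in\cS(\hX)$,
\begin{equation}\label{eq:near}
(\hX+By)_e\le-\beta\ \text{ if }e\notin\Gamma,\qquad X^*_e\le11a\beta\le1/100\ \text{ if $e$ is not heavy}.
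\end{equation}
Declare the ends of heavy edges \emph{bad}. Then repeatedly declare a vertex bad if it has at least $10$ bad neighbours in $\Gamma$. The remaining vertices are \emph{good}. The next proof uses the intermediate-size argument from bootstrap percolation~\cite{AL}.

\begin{lemma}\label{lem:clusters}
With probability $1-O(1/n)$, every set of bad vertices that is connected in $\Gamma$ has fewer than $k_0$ elements.
\end{lemma}
\begin{proof}
Assume the conclusions of Lemma~\ref{lem:graph}. Add the bad vertices one at a time, beginning with the ends of heavy edges. If the claim fails, consider the first component to reach size $k\ge k_0$. Then $k\le\Delta k_0+1\le nD^{-5a}$, so it contains at most $2k$ edges. Each of its vertices that meets no heavy edge contributed at least $10$ edges when it was added. Hence at least $4k/5$ of its vertices meet heavy edges. So $\Gamma$ contains a tree on $k$ vertices that meets at least $2k/5$ heavy edges.

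The expected number of trees on $k$ vertices in $\Gamma$ is at most $\binom{2n}{k}k^{k-2}p_a^{k-1}\le n(2eD^{2a})^k$. Condition on the presence of one such tree. Edges are still heavy independently. By \eqref{eq:tail}, the probability is at most $D^{-10a}$ for a tree edge, and at most $D^{-10a}/n$ for any other edge. The number of heavy edges meeting the tree thus has mean at most $2kD^{-10a}$. By Chernoff's bound, the probability that such a tree exists is at most
\[
\sum_{k\ge k_0}n\,(2eD^{2a})^k\,(5eD^{-10a})^{2k/5}\le\sum_{k\ge k_0}nD^{-k}=O(1/n).\qedhere
\]
\end{proof}

\subsection{The Modulus and the Number of Blocks}
We can now apply the method of Section~\ref{sec:classes}, counting only good vertices.

\begin{theorem}\label{thm:modulus}
With probability $1-O(1/n)$ we have $\Lambda(\hX)\le D^{O(1)}$.
\end{theorem}
\begin{proof}
Assume the conclusions of Lemmas~\ref{lem:graph}, \ref{lem:upper} and~\ref{lem:clusters}. Assume also that $\|G\|_\infty\le3\sqrt\ell$, so that $\|\hX\|_\infty\le\ell$.

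Call an edge \emph{strong} if both ends are good and $X^*_e\ge1/(4\Delta)$. Strong edges belong to $\Gamma$. At a good vertex, \eqref{eq:near} shows that every entry is at most $1/100$. The edges to bad vertices carry mass at most $9/100$, and the entries below $1/(4\Delta)$ carry mass at most $1/4$. So every good vertex has at least $60$ strong edges.

Let $\|E\|_\infty=\eta>0$, $N=\Delta(k_0+1)+1$ and $h=N\eta$. If $h>1/(4\Delta)$, then Lemma~\ref{lem:range} bounds the distances in Definition~\ref{def:Lambda} by $2+6\ell+3\eta\le D^{O(1)}\eta$. So suppose $h\le1/(4\Delta)$, and take a pair from Lemma~\ref{lem:ladder}. A live edge with $|z_e|\le h$ has $Y_e\ge-h-\eta>-\beta$, and hence belongs to $\Gamma$. Let $m_k$ be the number of good vertices in $V_k$.

We claim that every crossing $v_0,\dots,v_{m+1}$ of $W_k$ leaves some good vertex of $V_k$ along an edge with $|z_e|\le k_0\eta$. By Lemma~\ref{lem:clusters}, each run of consecutive bad vertices among $v_1,\dots,v_m$ has fewer than $k_0$ elements. The steps out of the vertices of one run therefore raise $z$ by at most $(k_0-1)\eta$ in total. If the claim fails, each step out of a good vertex among $v_1,\dots,v_m$ lowers $z$ by more than $k_0\eta$. Then $z_{v_{m+1}}-z_{v_1}\le(k_0-1)\eta$. But this difference exceeds $h-\eta\ge k_0\eta$, which proves the claim.

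Let $\mathcal A$ be the set of arcs that leave a good vertex of $V_k$ and have $|z_e|\le k_0\eta$. There are at most $\Delta m_k$ of them, and each carries flow at most $(k_0+1)\eta$ by \eqref{eq:f2}. Their total flow is at most $(h-\eta)m_k$. By Lemma~\ref{lem:span}, at most $m_k$ strong edges span $W_k$.

A strong edge that meets $V_k$ lies inside $V_{k-1}\cup V_k\cup V_{k+1}$ or spans one of $W_{k\pm1}$. If $m_{k-1}+m_k+m_{k+1}\le nD^{-5a}$, then Lemma~\ref{lem:graph} gives
\[
60m_k\le4(m_{k-1}+m_k+m_{k+1})+m_{k-1}+m_{k+1},
\]
and so $m_{k-1}+m_{k+1}\ge4m_k$. There are at most $6D^{5a}$ other indices. By Lemma~\ref{lem:double}, only $O(D^{5a}\log n)$ windows contain good vertices. By the claim, these include all windows that have a crossing. Now \eqref{eq:height} gives $\|z\|_\infty\le D^{O(1)}\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Since $d\le\sqrt{2\ell}/\sigma$ and $\sigma\le\sqrt\ell$, we have $D\le2(\ell/\sigma)^2\exp(R\sqrt{2\ell}/\sigma)$. With probability $1-O(1/n)$ the original data satisfy $\|\hX\|_\infty\le\ell$, and then $L\le(\ell/\sigma)^{O(1)}$. Combine Theorems~\ref{thm:alg} and~\ref{thm:modulus} with Lemma~\ref{lem:exact}.
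\end{proof}

Finally, we show that the small modulus is not due to an absence of degeneracy.

\begin{prop}\label{prop:blocks}
Let $\sigma>0$ be fixed and $\|\bar X\|_\infty\le c$. With probability tending to $1$, the matrix $X^*$ has at least $\frac12ne^{-4d}=n^{1-o(1)}$ blocks of size $1\times1$.
\end{prop}
\begin{proof}
Here $D=n^{o(1)}$, so Lemma~\ref{lem:upper} applies. Call $ij$ isolated if $\sigma G_{ij}>t+2$ and all other entries of $\sigma G$ in its row and column are at most $t+1/4$. For large $n$ the hazard rate is at most $2d$ on $[t,t+2]$. So the number of entries above $t+2$ is binomial with mean at least $ne^{-4d}$. Each of them fails to be isolated with probability at most $2e^{-d/4}=o(1)$. By the inequalities of Chebyshev and Markov, there are at least $\frac12ne^{-4d}$ isolated entries with probability tending to $1$.

Suppose that $ij$ is isolated and $X^*_{ij}<1$. Then $X^*_{ij'}>0$ and $X^*_{i'j}>0$ for some $j'\ne j$ and $i'\ne i$. With $Y=\hX+By$ and $y\in\cS(\hX)$,
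\[
-1<Y_{ij'}+Y_{i'j}-Y_{ij}=\hX_{ij'}+\hX_{i'j}-\hX_{ij}+y_{i'}-y_{j'}\le-\tfrac32+3403\beta .
\]
This contradicts \eqref{eq:beta}. Hence $X^*_{ij}=1$.
\end{proof}

\section{Conclusion}
The number of Newton steps needed for the nearest doubly stochastic matrix problem is bounded, up to logarithmic factors, by the Lipschitz modulus of the optimal equivalence class. This modulus is $O(\|X^*\|^2\log n)$ for all data. It is polylogarithmic for standard Gaussian data and subpolynomial in the smoothed model, although these instances have $n^{1-o(1)}$ blocks.

The results are asymptotic. We have not optimized the constants, and we make no claim about the practical speed of Algorithm~\ref{alg} or about the complexity of the undamped method of~\cite{HILW}. It remains open whether the restriction $R\le c$ can be removed, and what happens for larger $\sigma$, where \eqref{eq:main} approaches the random assignment problem.

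\begin{thebibliography}{99}
\bibitem{AL} M.~Aizenman and J.~L. Lebowitz, \emph{Metastability effects in bootstrap percolation}, J. Phys. A, 21 (1988), pp.~3801--3813.
\bibitem{ALOW} Z.~Allen-Zhu, Y.~Li, R.~Oliveira, and A.~Wigderson, \emph{Much faster algorithms for matrix scaling}, in Proc. FOCS, 2017. arXiv:1704.02315.
\bibitem{CM} C.~Chen and O.~L. Mangasarian, \emph{A class of smoothing functions for nonlinear and mixed complementarity problems}, Comput. Optim. Appl., 5 (1996), pp.~97--138.
\bibitem{CKL} L.~Chen, R.~Kyng, Y.~P. Liu, R.~Peng, M.~Probst Gutenberg, and S.~Sachdeva, \emph{Maximum flow and minimum-cost flow in almost-linear time}, in Proc. FOCS, 2022. arXiv:2203.00671.
\bibitem{CMTV} M.~B. Cohen, A.~Madry, D.~Tsipras, and A.~Vladu, \emph{Matrix scaling and balancing via box constrained Newton's method and interior point methods}, in Proc. FOCS, 2017. arXiv:1704.02310.
\bibitem{DFL} C.~Ding, F.~Feng, and X.~Li, \emph{Semismooth Newton methods for degenerate polyhedral projection}, arXiv:2607.12551, 2026.
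\bibitem{FS} A.~Frieze and G.~B. Sorkin, \emph{The probabilistic relationship between the assignment and asymmetric traveling salesman problems}, SIAM J. Comput., 36 (2007), pp.~1435--1452.
\bibitem{GT} A.~V. Goldberg and R.~E. Tarjan, \emph{Finding minimum-cost circulations by successive approximation}, Math. Oper. Res., 15 (1990), pp.~430--466.
\bibitem{GN} A.~Gonz\'alez-Sanz and M.~Nutz, \emph{Stability of quadratically regularized optimal transport}, arXiv:2605.27883, 2026.
\bibitem{GNR1} A.~Gonz\'alez-Sanz, M.~Nutz, and A.~Riveros Valdevenito, \emph{Linear convergence of gradient descent for quadratically regularized optimal transport}, arXiv:2509.08547, 2025.
\bibitem{GNR2} A.~Gonz\'alez-Sanz, M.~Nutz, and A.~Riveros Valdevenito, \emph{Polyak--\L ojasiewicz inequality for quadratically regularized optimal transport}, arXiv:2605.27175, 2026.
\bibitem{HS} D.~S. Hochbaum and J.~G. Shanthikumar, \emph{Convex separable optimization is not much harder than linear optimization}, J. ACM, 37 (1990), pp.~843--862.
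\bibitem{HILW} H.~Hu, H.~Im, X.~Li, and H.~Wolkowicz, \emph{A semismooth Newton-type method for the nearest doubly stochastic matrix problem}, arXiv:2107.09631, 2021.
\bibitem{KLS} T.~Kathuria, Y.~P. Liu, and A.~Sidford, \emph{Unit capacity maxflow in almost $O(m^{4/3})$ time}, in Proc. FOCS, 2020.
\bibitem{LS} Y.~T. Lee and A.~Sidford, \emph{Path finding methods for linear programming}, in Proc. FOCS, 2014.
\bibitem{LST} X.~Li, D.~Sun, and K.-C. Toh, \emph{On the efficient computation of a generalized Jacobian of the projector over the Birkhoff polytope}, Math. Program., 179 (2020), pp.~419--446.
\bibitem{MA} R.~D.~C. Monteiro and I.~Adler, \emph{Interior path following primal-dual algorithms. Part II: Convex quadratic programming}, Math. Program., 44 (1989), pp.~43--66.
\bibitem{QS} L.~Qi and J.~Sun, \emph{A nonsmooth version of Newton's method}, Math. Program., 58 (1993), pp.~353--367.
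\bibitem{Rob} S.~M. Robinson, \emph{Some continuity properties of polyhedral multifunctions}, Math. Program. Stud., 14 (1981), pp.~206--214.
\bibitem{ST} D.~A. Spielman and S.-H. Teng, \emph{Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time}, J. ACM, 51 (2004), pp.~385--463.
\bibitem{Vegh} L.~A. V\'egh, \emph{A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives}, SIAM J. Comput., 45 (2016), pp.~1729--1761.
\end{thebibliography}
\end{document}
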